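# Tight Logarithmic Approximability of Customized Coverage Instrumentation with Probes on Desired Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the customized coverage probing problem, one seeks a cheapest set of binary probes that reveals which desired blocks of a function were executed on a run. The problem is NP-hard, and its known polynomial-time heuristics carry no guarantee on cost. We determine its approximability, up to a constant factor, when every instrumentable node is desired. For any control flow graph and any costs, we round the set covering relaxation of Michini, Ohmann, Liblit, and Linderoth within a factor $2+4\ln|I|$, where $I$ is the instrumentable set. Conversely, approximation within some constant times $\log|V|$ is NP-hard, even for acyclic graphs with unit costs in which all $|V|$ nodes are instrumentable and desired. The relaxation has a logarithmic integrality gap on the same class. For arbitrary instrumentable sets, we give reductions to and from directed multicut. They yield a randomized $|V|^{1/3+o(1)}$-approximation and a polynomial integrality gap.

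**Keywords:** program coverage • set covering • approximation algorithms • hardness of approximation

## 1. Introduction

A coverage probe sets one bit when control reaches it. Probes slow a program down, and many are redundant because control flow lets one bit be deduced from others. Ohmann et al. (2016) formalized the choice of probes as the *customized coverage probing problem*. One is given a set $D$ of desired blocks and a set $I$ of instrumentable blocks, and must find a cheapest subset of $I$ whose bits determine the coverage of $D$ on every run. They proved the problem NP-hard.

Michini et al. (2024) wrote the problem as a set covering integer program with exponentially many constraints and showed how to separate those constraints in polynomial time. They solved it exactly on many C programs, once for all basic blocks and once for call sites. Both experiments have $I=D$.

Their method certifies optimality but has no polynomial bound on its running time. The earlier heuristics have such a bound but certify nothing about cost. We ask what guarantee a compiler can give in polynomial time. The usual analysis of set covering does not answer this, because it loses the logarithm of the number of constraints.

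Our contributions are as follows.

- If $I\subseteq D$, a deterministic polynomial-time algorithm finds a coverage set costing at most $2+4\ln|I|$ times the value of the linear relaxation (Theorem 1). Loops, exit sets, and costs are unrestricted.
- This is optimal up to a constant factor unless P = NP (Theorem 4), and the relaxation has gap $\Omega(\log|V|)$ unconditionally (Theorem 3). Both lower bounds hold for acyclic graphs with $I=D=V$ and unit costs.
- The hypothesis $I\subseteq D$ cannot be dropped. The general problem reduces to rounding a fractional directed multicut, and it contains directed multicut (Theorem 2).

These results also settle the order of approximability of tracking paths in directed acyclic graphs. For the arc version of that problem, they improve the $\sqrt{|E|}$ ratio of Klimm and Matuschke (2026) to $O(\log|E|)$.

Section 2 gives definitions and reviews earlier work. Section 3 contains the rounding algorithm and the multicut reductions. Section 4 proves the logarithmic lower bounds, and Section 5 closes with open questions.

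## 2. Problem and Background

### 2.1. Input

An instance consists of:

- a directed *control flow graph* (CFG) $G=(V,E)$ without parallel arcs;
- an entry node $s$ of in-degree zero and a set $T\subseteq V$ of exits;
- a set $I\subseteq V$ of instrumentable nodes, with costs $c_u>0$;
- a set $D\subseteq V$ of desired nodes.

Paths may repeat nodes unless they are called *simple*. The node set of a path $p$ is $V(p)$, and a *segment* of $p$ is a contiguous part of it. An *execution* is a path from $s$ to a node of $T$. We write $\Delta$ for symmetric difference, $x(U)$ for $\sum_{u\in U}x_u$, $[q]$ for $\{1,\dots,q\}$, and $\log$ for $\log_2$.

### 2.2. Problem Definition

**Definition 1.** A *conflict* is a pair of executions $(p^1,p^2)$ with the same last node whose *difference* $V(p^1)\Delta V(p^2)$ contains a desired node. A *coverage set* is a subset of $I$ that meets the difference of every conflict.

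This agrees with the original definition by Proposition 1 of Michini et al. (2024). We assume that $I$ is a coverage set and let OPT be the minimum cost of one. The linear relaxation of their formulation is
$$
\mathrm{LP}=\min\Big\{\sum_{u\in I}c_ux_u:\ x\in[0,1]^I,\ \ x\big(V(p^1)\Delta V(p^2)\big)\ge1\text{ for every conflict}\Big\}.
$$
We set $x_u=0$ for $u\notin I$ and call $x(V(p))$ the *weight* of $p$. By their Theorem 3, these constraints can be separated in polynomial time at any $x\in[0,1]^I$. The ellipsoid method therefore finds an optimal $x$ in polynomial time (Grötschel et al. 1981).

### 2.3. Example

**Example 1.** Take the arcs $(s,1),(1,2),(1,3),(2,4),(3,4),(4,t)$, with $T=\{t\}$ and $I=D=\{2,3\}$. The only constraint is $x_2+x_3\ge1$, so one probe suffices. After adding the arc $(4,1)$, a run can take both branches. The constraints $x_2\ge1$ and $x_3\ge1$ then appear.

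### 2.4. Previous Solution Approaches

We know of no earlier nontrivial approximation guarantee for this problem on general CFGs. Acyclic special cases have been studied under other names.

Maheshwari (1976) proved NP-completeness for marking arcs so as to distinguish paths. Klimm and Matuschke (2026) call such arc sets *identifying sets*. For acyclic graphs and unit costs, they give a $\sqrt{|E|}$-approximation and a reduction from vertex cover. Their acyclic problem is the case of ours in which every arc is subdivided and $I=D$ is the set of subdivision nodes.

The acyclic case with $I=D=V$, one exit, and unit costs is *tracking paths in DAGs* (Banik et al. 2020). It includes tracking shortest paths, for which Bilò et al. (2020) obtained ratios of order $\sqrt{|V|}$ up to logarithmic factors.

Two related problems are easier. Chen et al. (2022) give an exact linear-time algorithm for $I=D=V$, one exit, and unit costs when the bits accumulate over arbitrarily many runs. Blažej et al. (2021) give a constant-factor approximation for tracking simple paths in undirected graphs when the order of visits is observed.

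Our lower bound uses several known techniques:

- matrix products without short relations (Margulis 1982, Zémor 1991);
- expander replacement (Papadimitriou and Yannakakis 1991) and derandomized products (Alon et al. 1995);
- list decoding of constant-query proof systems for covering problems (Trevisan 2001);
- Fourier analysis of long codes (Håstad 2001, Guruswami et al. 2002), on which Lemma 7 is modeled.

## 3. Approach

We first show that every constraint is implied by one supported on at most two simple paths. When $I\subseteq D$, feasibility of $x$ forces paths of small weight with common ends to be essentially unique. This leaves only $|I|^2$ sets to hit.

### 3.1. Forks

The following structure is a normal form for the ambiguous triangles of Ohmann et al. (2016) and Michini et al. (2024).

**Definition 2.** A *fork* is a conflict $(e^1,e^2)$ together with a set $Y$ and a segment $Z_i$ of each $e^i$, such that:

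1. $Z_1$ and $Z_2$ are simple, and $V(Z_1)$, $V(Z_2)$, and $Y$ are pairwise disjoint;
2. for each $i$, the part of $e^i$ outside $Z_i$ has node set $Y$;
3. $Z_1$ contains a desired node.

The segment $Z_2$ may be empty. The difference of a fork is $V(Z_1)\cup V(Z_2)$.

**Lemma 1.** *The difference of every conflict contains the difference of a fork.*

**Proof.** It suffices to treat a conflict $(p^1,p^2)$ whose difference is minimal under inclusion. Let $U=V(p^2)$, and assume by symmetry that $p^1$ contains a desired node $d\notin U$.

Let $K_1,\dots,K_m$ be the strong components of $G[U]$ in the order in which $p^2$ visits them. Each is visited in one stretch, and no arc of $G[U]$ leads to an earlier component. Call a maximal segment of $p^1$ outside $U$ an *ear*. An ear is preceded by a node $\alpha\in K_i$ and followed by a node $\beta\in K_j$, for some $i$ and $j$.

Suppose that some ear $Z_1$ has $j\le i$. Then $\beta$ reaches $\alpha$ in $G[U]$. Inserting the closed path $\alpha,Z_1,\beta,\dots,\alpha$ into $p^2$ gives an execution $e^1$ with node set $U\cup V(Z_1)$. The ear contains a desired node, since otherwise $(p^1,e^1)$ would be a conflict with a smaller difference. Take $e^2=p^2$, $Y=U$, and $Z_2$ empty.

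Suppose instead that every ear has $j>i$. Then the component index never decreases along $p^1$. Let $Z_1$ be an ear containing $d$, with indices $i<j$. The path $p^1$ avoids $K_{i+1},\dots,K_{j-1}$. Let $Z_2$ be the stretch of $p^2$ in these components, and put $Y=U\setminus V(Z_2)$ and $e^2=p^2$. To obtain $e^1$, follow $p^2$ to its last node in $K_i$, move within $K_i$ to $\alpha$, and traverse $Z_1$ to $\beta$. Then move within $K_j$ to the node where $p^2$ enters $K_j$, and finish along $p^2$.

In both cases $V(Z_1)\cup V(Z_2)$ lies in the original difference, and only simplicity remains. If a node $z$ repeats in $Z_1$ or $Z_2$, remove the closed segment between two of its occurrences. The old and new executions differ in a subset of the original difference that excludes $z$. By minimality they are not a conflict, so no desired node is lost. Repeating this step gives a fork. □

### 3.2. Rounding

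For $u,v\in I$, let $M_{uv}$ be the set of nodes that lie on every path from $s$ to $u$, or on every path from $v$ to $T$. It can be computed by reachability tests.

**Algorithm 1** (Rounding Algorithm)

*Input:* an instance with $\emptyset\ne I\subseteq D$.

1. Compute an optimal solution $x$ of the relaxation.
2. For all $u,v\in I$ such that $u$ reaches $v$, including $u=v$, find a simple $uv$-path $P_{uv}$ of minimum weight and set
$$N_{uv}=\{u,v\}\cup\big((I\cap V(P_{uv}))\setminus M_{uv}\big).$$
3. Let $\mathcal N$ be the family of sets $N_{uv}$ with $x(N_{uv})\ge1/2$.
4. Return a hitting set of $\mathcal N$ found by the weighted greedy algorithm.

### 3.3. Proof of Rounding Algorithm Correctness

**Lemma 2.** *If $I\subseteq D$, the difference of every fork contains a member of $\mathcal N$.*

**Proof.** Since $x$ is feasible, some $Z_i$ has weight at least $1/2$. Let $P$ be a minimal segment of $Z_i$ with weight at least $1/2$. Its ends $u$ and $v$ have positive weight, so they belong to $I$. We show that $N_{uv}=I\cap V(P)$, which proves the lemma.

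This is clear if $u=v$. Otherwise, the interior of $P$ has weight less than $1/2$ by minimality, and hence so does the interior of $P_{uv}$. No interior node of $P$ belongs to $M_{uv}$, because the parts of $e^i$ before $u$ and after $v$ avoid it.

It remains to show that $P$ and $P_{uv}$ contain the same nodes of $I\setminus M_{uv}$. Suppose that such a node $z$ lies on exactly one of them. Choose an $su$-path and a path from $v$ to $T$, both avoiding $z$. Join them once by $P$ and once by $P_{uv}$. Since $z\in I\subseteq D$, the two executions form a conflict. Its difference lies in the two interiors and has weight less than one, contradicting feasibility. □

**Theorem 1.** *If $\emptyset\ne I\subseteq D$, Algorithm 1 runs in polynomial time and returns a coverage set of cost at most $(2+4\ln|I|)\,\mathrm{LP}$.*

**Proof.** By Lemmas 1 and 2, every hitting set of $\mathcal N$ within $I$ is a coverage set. The vector $2x$ is a fractional hitting set. The greedy algorithm costs at most $1+\ln|\mathcal N|$ times the fractional optimum (Chvátal 1979), or nothing if $\mathcal N$ is empty. Finally, $|\mathcal N|\le|I|^2$. □

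### 3.4. Arbitrary Instrumentable Sets

In *directed node multicut*, we are given a digraph with node costs and a set of ordered pairs $(u,v)$. A multicut is a node set that meets every $uv$-path, ends included, for every given pair. A fractional multicut gives each such path weight at least one.

Fix a feasible $x$, and call a path *short* if its weight is less than $1/4$. Call $(u,v)$ *distant* if there is no short $uv$-path.

**Lemma 3.** *Every multicut $C\subseteq I$ for the distant pairs is a coverage set.*

**Proof.** Otherwise, by Lemma 1, $C$ misses the difference of a fork. The ends of every segment of $Z_1$ or $Z_2$ are then joined by a short path.

Let $d$ be a desired node of $Z_1$. Replace the part of $Z_1$ up to $d$, and the part from $d$ onward, by short paths. This gives an execution $f^1$ that contains $Y\cup\{d\}$ and has $x(V(f^1)\setminus Y)<1/2$. We construct an execution $f^2$ with the same last node that contains $Y$, avoids $d$, and has $x(V(f^2)\setminus Y)<1/2$. The conflict $(f^1,f^2)$ then contradicts feasibility.

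If $Z_2$ is empty, take $f^2=e^2$. Otherwise write $Z_2=\langle w_1,\dots,w_r\rangle$. Let $j$ be the largest index such that $w_j$ has a short path to $d$, with $j=0$ if there is none.

If $j\ge1$, there is no short path from $d$ to $w_j$. Indeed, inserting both short paths into $e^2$ at $w_j$ would give a conflict with $e^2$ whose difference has weight less than $1/2$. Thus a short $w_1w_j$-path avoids $d$. If $j<r$, a short $w_{j+1}w_r$-path avoids $d$ by the choice of $j$. Replacing these one or two parts of $Z_2$ gives $f^2$. □

**Theorem 2.** *The following reductions take polynomial time.*

*(a) Every coverage instance yields a node multicut instance on $G$ with fractional optimum at most $4\,\mathrm{LP}$, such that every multicut gives a coverage set of no greater cost.*

*(b) Every $n$-node multicut instance with positive costs, and every $\varepsilon>0$, yield a coverage instance with $O(n^2)$ nodes. Its values OPT and LP are within $\varepsilon$ of the integral and fractional multicut optima, respectively, and each of its coverage sets contains a multicut.*

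**Proof.** (a) Take an optimal $x$ and its distant pairs, so that $4x$ is a fractional multicut. Give every node outside $I$ the cost $\sum_{u\in I}c_u$. If a multicut uses such a node, return $I$. Otherwise apply Lemma 3.

(b) Let $H$ be the digraph and $(u_i,v_i)$ the pairs. Add nodes $s,t,a_i,b_i,d_i$, the paths $\langle s,a_i,d_i,b_i,t\rangle$, and the arcs $(a_i,u_i)$ and $(v_i,b_i)$. Let $T=\{t\}$, and let $D$ consist of the $d_i$. Let $I$ consist of the nodes of $H$ and all the $a_i$ and $b_i$, the latter with total cost $\varepsilon$.

For each $u_iv_i$-path $P$ of $H$, the executions $\langle s,a_i,d_i,b_i,t\rangle$ and $\langle s,a_i,P,b_i,t\rangle$ give the constraint $x(V(P))\ge1$. The difference of every other conflict contains some $a_i$ or $b_i$. Choosing all of these nodes therefore leaves exactly the multicut constraints. □

Bodwin and Samborska (2026) round fractional node multicuts within $n^{1/3+o(1)}$ in randomized polynomial time. Chuzhoy and Khanna (2009) prove a polynomial integrality gap for directed multicut. They also exclude ratio $2^{\log^{1-\varepsilon}n}$, for every fixed $\varepsilon\in(0,1)$, unless NP ⊆ ZPP. Attaching pendant terminals, or subdividing arcs and making the old nodes expensive, converts their conventions to ours.

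**Corollary 1.** *With arbitrary $I$ and $D$, the problem has a randomized $|V|^{1/3+o(1)}$-approximation, and its worst-case integrality gap is $|V|^{\Omega(1)}$. For fixed $\varepsilon\in(0,1)$, it has no polynomial-time $2^{\log^{1-\varepsilon}|V|}$-approximation unless NP ⊆ ZPP.*

## 4. Lower Bounds

To encode a covering constraint, we use a path together with a shortcut between its ends. The difficulty is that paths sharing nodes recombine. When $D=V$, every recombination must also be distinguished.

We prevent this by lifting to a graph with unique paths. The lift has polynomial size when the paths have length $O(\log n)$ and branch by a constant factor per step on average. We therefore need covering instances with this structure and with gap $\Omega(\log n)$. Throughout, $n$ is the size of a 3SAT formula and is sufficiently large.

### 4.1. Results Used

A reduction from 3SAT to a list of constraints has *soundness* $\varepsilon$ if satisfiable formulas give satisfiable lists, and for other formulas no assignment satisfies more than an $\varepsilon$ fraction of the constraints. All parameters below are efficiently computable functions of $n$.

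**Fact 1** (Raz and Safra 1997, Arora and Sudan 2003, Dinur et al. 2011; see Dinur et al. 2015, Section 1). There is a constant $r$ with the following property. For $1/\log n\le\varepsilon\le1/2$, there is a polynomial-time reduction with soundness $\varepsilon$, with $r$ variables per constraint and alphabet size $(1/\varepsilon)^{O(1)}$.

**Fact 2** (Moshkovitz and Raz 2010). For $1/\log\log n\le\varepsilon\le1/2$, there is a polynomial-time reduction with soundness $\varepsilon$ and alphabets of size $\exp((1/\varepsilon)^{O(1)})$, whose constraints form a bipartite graph. The constraint on an edge $(u,v)$ requires an assignment $\sigma$ to satisfy $\pi(\sigma(u))=\sigma(v)$ for a given map $\pi$.

**Fact 3** (powers of explicit expanders; Arora and Barak 2009, Chapter 21). Let $0<\lambda\le1/2$. There is $d=(1/\lambda)^{O(1)}$ such that a $d$-regular undirected multigraph on any $m$ nodes can be built in time polynomial in $m$ and $d$, with
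$$\mathbb E(\mathsf Af-\mathbb Ef)^2\le\lambda^2$$
for every $[0,1]$-valued $f$. Here $\mathsf Af$ is the average of $f$ over the neighbors of a node. We call this graph a *$\lambda$-expander*.

**Fact 4** (a consequence of Selberg's theorem; Lubotzky 1994, Section 4.4). Let
$$a=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
There is $\varepsilon_0\in(0,1/2)$ such that, for every odd prime $p$ and every $U\subseteq\mathrm{SL}_2(\mathbb F_p)$ of density at least $1/2$, the set $U\{1,a^{\pm1},b^{\pm1}\}$ has density at least $1/2+\varepsilon_0$.

**Fact 5** (minimum modulus theorem; Levin 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|\zeta|\le2e\rho$, with $f(0)=1$ and $|f|\le M$ there, and let $0<\eta\le1$. Outside a family of disks whose radii sum to at most $4\eta\rho$, every $\zeta$ with $|\zeta|\le\rho$ satisfies
$$\ln|f(\zeta)|\ge-\Big(2+\ln\frac{3e}{2\eta}\Big)\ln M.$$

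### 4.2. From Word Systems to CFGs

**Definition 3.** A *word system* of length $k\ge2$ and width $w$ has disjoint layers $X_1,\dots,X_k$ of $w$ points each. Every point is *real* or *dummy*. The system has a nonempty list of *words* in $X_1\times\dots\times X_k$, with repetitions allowed, each containing a real point.

A *selection* is a set of real points. It *misses* a word if it contains none of that word's points. The *multiplicity* $\mu$ is the largest number of words through one point. Let $b_i$ be the largest number of distinct points that follow one point of $X_i$ in the words. The *branching* is $B=\prod_{i<k}b_i$.

**Lemma 4.** *Given a word system, one can build an acyclic CFG with a sink $t$, and a number $N=(2^kB)^{O(1)}$ with $|V|\le(k+2)wN+2$. This takes time polynomial in $2^kB$ and the size of the system. For $I=D=V$, unit costs, and any $T\ni t$:*

*(a) If a selection of size $m$ misses no word, then $\mathrm{OPT}\le(m+2w)N$. If weights in $[0,1]$ on the real points have total $m$ and give every word weight at least one, then $\mathrm{LP}\le(m+2w)N$.*

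*(b) If every selection of size at most $m$ misses a word, then $\mathrm{OPT}>\varepsilon_0mN$.*

**Proof.** Let $\ell=\sum_{i<k}(\lceil\log b_i\rceil+5)$, and choose a prime $p$ with $2^\ell<p\le2^{\ell+1}$. Put $\Gamma=\mathrm{SL}_2(\mathbb F_p)$ and $N=|\Gamma|$.

Distinct strings over $\{a,b\}$ have distinct products over the integers, since comparing the two rows of a product reveals its first factor. Products of at most $\ell$ factors have entries in $[0,2^\ell]$, so they remain distinct in $\Gamma$. Consider
$$\Omega=b\,\{1,a^{\pm1},b^{\pm1}\}\,aab=\{baab,\ baaab,\ bab,\ bbaab,\ aab\}.$$
None of these five strings is a prefix of another. By Fact 4,
$$|U|\ge N/2\quad\Longrightarrow\quad|U\Omega|\ge(1/2+\varepsilon_0)N.\tag{1}$$

For each $x\in X_i$, give the points $x'$ that follow it distinct strings $\kappa(x,x')\in\{a,b\}^{\lceil\log b_i\rceil}$. The graph $\Lambda$ has a node $(x,\gamma)$ for each point $x$ and each $\gamma\in\Gamma$. Its arcs are
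$$(x,\gamma)\to(x',\gamma\,\kappa(x,x')\,\omega),\qquad\omega\in\Omega.$$
Two paths of $\Lambda$ with the same ends spell strings with equal products, and hence spell the same string. Given its first node, a path can be read off its string from left to right. Thus *paths in $\Lambda$ are determined by their ends*. Call a path of $\Lambda$ a *lifted word* if its points form a word.

We now build the CFG.

1. For each node $z$ over $X_1$, add a *port* $z^-$ and the arcs $s\to z^-\to z$.
2. For each node $z$ over $X_k$, add a port $z^+$ and the arcs $z\to z^+\to t$.
3. Whenever a lifted word runs from $z$ to $\bar z$, add the *shortcut* $z^-\to\bar z^+$.
4. Remove the nodes over dummy points. Join two remaining nodes by an arc whenever a path through removed nodes joined them.

Every word has a real point, so the last step creates no parallel arcs and identifies no two paths.

Consider two distinct executions with the same last node and the same ports. By uniqueness of paths in $\Lambda$, one uses a shortcut and the other uses the corresponding lifted word. Conversely, each lifted word gives a conflict whose difference is its set of nodes over real points. Thus every coverage set meets all lifted words, and the difference of every other conflict contains a port.

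For (a), choose all $2wN$ ports, and give each node $(x,\gamma)$ the value of its point $x$.

For (b), let $|C|\le\varepsilon_0mN$. Select the points over which $C$ has more than $\varepsilon_0N$ nodes. At most $m$ points are selected, so some word $(x_1,\dots,x_k)$ is missed. Let $U_i$ be the set of $\gamma$ for which a path of $\Lambda$ over $x_1,\dots,x_i$ avoids $C$ and ends at $(x_i,\gamma)$. Then $|U_1|\ge N/2$ and $|U_{i+1}|\ge|U_i\kappa(x_i,x_{i+1})\Omega|-\varepsilon_0N$. By (1) and induction, $|U_k|\ge N/2$. Hence $C$ misses a lifted word and is not a coverage set. □

**Theorem 3.** *There are arbitrarily large acyclic instances with $I=D=V$ and unit costs for which $\mathrm{OPT}/\mathrm{LP}=\Omega(\log|V|)$. The exit set can be a single node or all of $V$.*

**Proof.** Let $k$ be even, and give each layer one real and one dummy point. Take all words with at least $k/2$ real points. Then $B\le2^k$, so $|V|=2^{O(k)}$. Weight $2/k$ on every real point gives $\mathrm{LP}\le6N$. Every selection of size at most $k/2$ misses a word, so $\mathrm{OPT}>\varepsilon_0kN/2$. □

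### 4.3. Composition

**Definition 4.** For $k\le h$, a *$(g,k,h)$-reduction* maps a formula, in polynomial time, to a word system of length $k$ and a number $\tau\ge w$, such that:

1. $\mu\le2^h$ and $B\le2^h$;
2. if the formula is satisfiable, some selection of size at most $\tau$ misses no word;
3. otherwise, every selection of size at most $g\tau$ misses at least a $2^{-h}$ fraction of the words.

We need $g=\Omega(\log n)$ and $h=O(\log n)$. We reach these values by multiplying a constant number of smaller gaps.

**Lemma 5.** *Suppose $k_1h_2=O(\log n)$. An outer $(g_1,k_1,h_1)$-reduction and an inner $(g_2,k_2,h_2)$-reduction yield a $(g_1g_2,\ k_1k_2,\ h_1+O(k_1h_2))$-reduction.*

**Proof.** Apply both reductions to the same formula. The new layers are the products $X_i\times X'_j$ of an outer and an inner layer, in lexicographic order. A pair is real if both of its entries are real. Put $\tau=\tau_1\tau_2$, which is at least the new width.

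Let $\rho=2^{-h_2}$. Place a $(\rho^2/8)$-expander of degree $d=2^{O(h_2)}$ on the list of inner words. For every outer word $(x_1,\dots,x_{k_1})$ and every walk $(\omega_1,\dots,\omega_{k_1})$ in the expander, form a word by concatenating the pieces $\{x_i\}\times\omega_i$. Since $d^{k_1}=n^{O(1)}$, this takes polynomial time.

The multiplicity is at most $\mu_1\mu_2d^{k_1}$. Inside a piece, the number of successors is bounded by that of the inner system. The last point of piece $i$ has at most $b_i\mu_2d$ successors. Hence $B\le B_1(B_2\mu_2d)^{k_1}$.

If the formula is satisfiable, the product of the two selections misses no word.

Otherwise, let $S$ be a selection with $|S|\le g_1g_2\tau$, and write $S_x=\{x':(x,x')\in S\}$. At most $g_1\tau_1$ outer points have $|S_x|>g_2\tau_2$, and all of them are real. At least a $2^{-h_1}$ fraction of the outer words avoid these points. Fix one such word. For each $i$, the set $A_i$ of inner words missed by $S_{x_i}$ has density at least $\rho$.

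Put $A'_{k_1}=A_{k_1}$. Working backward, let $A'_i$ consist of the members of $A_i$ that have at least a $\rho/4$ fraction of their neighbors in $A'_{i+1}$. If $A'_{i+1}$ has density at least $\rho/2$, then Fact 3 and Chebyshev's inequality bound the discarded density by $(\rho^2/8)^2/(\rho/4)^2\le\rho/2$. Thus every $A'_i$ has density at least $\rho/2$.

A random walk therefore has $\omega_i\in A_i$ for all $i$ with probability at least $(\rho/4)^{k_1}$. So $S$ misses at least a $2^{-h_1}(\rho/4)^{k_1}$ fraction of the words. □

### 4.4. From Tests to Word Systems

The reductions to be composed come from the following simpler objects. A *literal* is a pair $(\beta,P)$, where $\beta$ belongs to a set of *blocks* and $\emptyset\ne P\subseteq[q]$. A *clause* is a $Q$-tuple of literals.

A *listing* $L$ assigns a set $L(\beta)\subseteq[q]$ to every block. A literal is *free* if $P\cap L(\beta)=\emptyset$, and a clause is free if all its literals are. For a list of clauses, the *size* of $L$ is the average of $|L(\beta)|$ over all occurrences of literals.

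**Definition 5.** A *$(q,h)$-test* maps a formula, in polynomial time, to a list of clauses. For constants $Q\ge2$ and $\varepsilon>0$ independent of $n$:

1. if the formula is satisfiable, some listing by singletons leaves no clause free;
2. otherwise, every listing of size at most $\varepsilon q$ leaves at least a $2^{-h}$ fraction of the clauses free.

**Lemma 6.** *A $(q,h)$-test with $q\le h=O(\log n)$ yields an $(\Omega(q),O(q),O(h))$-reduction.*

**Proof.** Replace each clause by its $Q$ cyclic shifts, so that blocks have the same distribution in every position. Call the resulting list $\mathcal C$, and write $(\beta_i(c),P_i(c))$ for the $i$th literal of $c\in\mathcal C$.

For each position $i$, partition $\mathcal C$ into *clouds* according to $\beta_i(c)$. Place a $\lambda$-expander on each cloud, with $\lambda=2^{-h-q}/(4Q)$ and degree $d=2^{O(h)}$.

The layers are indexed by $(i,j)\in[Q]\times[q]$ in lexicographic order. For every $c\in\mathcal C$, layer $(i,j)$ has a real point $(c,i,j,1)$ and a dummy point $(c,i,j,0)$. To form a word, choose a clause $c$ and, for each $i$, a neighbor $c_i$ of $c$ in its cloud for position $i$. In layer $(i,j)$, use $(c_i,i,j,1)$ if $j\in P_i(c)$, and $(c_i,i,j,0)$ otherwise.

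Then $\mu\le d^Q$. A point has at most two successors when $j<q$ and at most $\mu$ when $j=q$, so $B\le2^{Qq}d^{Q^2}$. Set $\tau=Q|\mathcal C|\ge w$.

For a satisfiable formula, take the listing $L$ by singletons and select $(c,i,j,1)$ whenever $L(\beta_i(c))=\{j\}$. This selection has size $\tau$ and misses no word.

For an unsatisfiable formula, let $S$ be a selection with $|S|\le\varepsilon q\tau/(2Q)$, and put $L(c,i)=\{j:(c,i,j,1)\in S\}$. Independently for each block $\beta$ and position $i$, choose a uniform member $c_{\beta,i}$ of the corresponding cloud. Define
$$L(\beta)=\bigcup_iL(c_{\beta,i},i).$$
The expected size of this listing is at most $|S|/|\mathcal C|\le\varepsilon q/2$. By Markov's inequality, the expected fraction of free clauses is at least $2^{-h}/2$.

Let $\theta_i(c)$ be the fraction of members $c'$ of the cloud of $c$ for position $i$ that satisfy $L(c',i)\cap P_i(c)=\emptyset$. Let $\theta'_i(c)$ be the same fraction among the neighbors of $c$. By independence, $c$ is free with probability at most $\prod_i\theta_i(c)$. Applying Fact 3 to each of the at most $2^q$ possible sets $P_i(c)$ gives $\mathbb E_c|\theta_i(c)-\theta'_i(c)|\le2^q\lambda$. The fraction of missed words is therefore
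$$\mathbb E_c\prod_i\theta'_i(c)\ \ge\ \mathbb E_c\prod_i\theta_i(c)-Q2^q\lambda\ \ge\ 2^{-h}/4.\qquad\square$$

### 4.5. Two Tests

The first test has $h=O(q)$ but requires $q$ to be very small. The second allows larger $q$ at the price of a factor $\log^2q$ in $h$. Both use the following encoding, in which $q$ is a multiple of seven.

For a variable $v$ with alphabet $\Sigma_v$, create a block $(v,\psi)$ for every map $\psi:\Sigma_v\to[q]$. Call a map $\phi:[q]\to\mathbb F_7$ *balanced* if it takes each value $q/7$ times. To *draw a literal for* $z\in\mathbb F_7^{\Sigma_v}$, choose a uniform balanced $\phi$, choose each $\psi(a)$ independently and uniformly from $\phi^{-1}(z_a)$, and output
$$\big((v,\psi),\{j:\phi(j)\ne0\}\big).$$
If $z$ is uniform, then $\phi$ and $\psi$ are independent and uniform.

For $y\in[-1/6,1]^{\Sigma_v}$, a *$y$-quadruple at $v$* is generated as follows.

1. Choose $\nu\in\mathbb F_7^{\Sigma_v}$ with independent coordinates. Coordinate $a$ is zero with probability $(1+6y_a)/7$ and is otherwise a uniform nonzero element.
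2. Choose $z^1,\dots,z^4$ uniformly subject to $z^1-z^2+z^3-z^4=\nu$.
3. Independently draw a literal for each $z^i$.

An assignment $\sigma$ gives the listing $L(v,\psi)=\{\psi(\sigma(v))\}$. Under this listing, a literal drawn for $z$ is free exactly when $z_{\sigma(v)}=0$. Hence
$$y_{\sigma(v)}=-1/6\quad\Longrightarrow\quad\text{some literal of the quadruple is not free.}\tag{2}$$

Now fix any listing, and let $f_v(z)$ be the probability that a literal drawn for $z$ is free. Every nontrivial character of $\mathbb F_7$ has expectation $y_a$ at $\nu_a$. By Fourier expansion, all four literals are free with probability
$$F_v(y)=\sum_{S\subseteq\Sigma_v}W_v(S)\prod_{a\in S}y_a,\qquad W_v(S)=\sum_{\operatorname{supp}\xi=S}|\hat f_v(\xi)|^4.\tag{3}$$
The weights $W_v(S)$ are nonnegative, and Parseval's identity shows that they sum to at most one.

Call $v$ *light* if $\mathbb E_\psi|L(v,\psi)|\le q/14$. In that case at least half of the maps $\psi$ have $|L(v,\psi)|\le q/7$. For each of these, some balanced $\phi$ vanishes on $L(v,\psi)$. Thus $\mathbb Ef_v\ge7^{-q}/2$, and
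$$W_v(\emptyset)\ge\delta:=(7^{-q}/2)^4\qquad\text{for every light }v.\tag{4}$$

We describe each test by a random clause. Only the values $y_a\in\{-1/6,1/6,1\}$ occur in the tests. If the alphabets have size at most $R$, the random choices for each constraint can therefore be drawn from one uniform sample space of size $2^{O(q+R\log q)}$. Enumerating this space gives the list of clauses.

**Lemma 7.** *For $q=\Theta(\sqrt{\log\log\log n})$ a multiple of seven, there is a $(q,O(q))$-test.*

**Proof.** Apply Fact 2 with soundness $\delta^2/4=2^{-O(q)}$. Then $R=\exp(2^{O(q)})=(\log n)^{o(1)}$, so the enumeration takes polynomial time.

Choose a uniform constraint $(u,v,\pi)$ and independent uniform signs $\chi_b\in\{\pm1\}$ for $b\in\Sigma_v$. The clause consists of a quadruple at $v$ with $y_b=\chi_b/6$ and a quadruple at $u$ with $y_a=-\chi_{\pi(a)}/6$, drawn independently given the signs. By (2), a satisfying assignment leaves no clause free.

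Suppose that the formula is unsatisfiable and the listing has size at most $q/56$. By Markov's inequality, at least half of the constraints have two light variables. By (3), the probability of a free clause is
$$\mathbb E_{(u,v,\pi)}\sum_{S,S'}W_u(S)W_v(S')\frac{(-1)^{|S|}}{6^{|S|+|S'|}}\ \mathbb E_\chi\Big[\prod_{a\in S}\chi_{\pi(a)}\prod_{b\in S'}\chi_b\Big].$$
The inner expectation is one if $S'$ is the set of labels with an odd number of preimages in $S$, and zero otherwise. By (4), the terms with $S=S'=\emptyset$ contribute at least $\delta^2/2$. A negative term has $|S|$ odd, and hence $\emptyset\ne S'\subseteq\pi(S)$.

Let every variable independently choose a set according to its weights $W$, with the remaining probability placed on the empty set. It then takes a uniform label from that set, or any label if the set is empty. Given $\emptyset\ne S'\subseteq\pi(S)$, the constraint is satisfied with probability at least $1/|S|\ge6^{-|S|}$. The total magnitude of the negative terms is thus at most the soundness $\delta^2/4$. So a clause is free with probability at least $\delta^2/4=2^{-O(q)}$. □

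**Lemma 8.** *There is a constant $\vartheta\in(0,1/2)$ such that a $(q,O(q\log^2q))$-test exists whenever $q$ is a multiple of seven, $q\to\infty$, and $q\le(\log n)^\vartheta$.*

**Proof.** Apply Fact 1 with soundness $q^{-2r}$. The alphabet $\Sigma$ has size $R=q^{O(1)}$, and we may assume $R\ge3$. For small enough $\vartheta$, Fact 1 applies and $R\le\sqrt{\log n}$, so the enumeration takes polynomial time.

For $J\subseteq\Sigma$, let $y^J$ equal $1$ on $J$ and $-1/6$ elsewhere. Let $m$ be the least integer with $2^{1-m}\le\delta^{3+\ln(3eR)}$, so that $m=O(q\log q)$. We claim that, under any listing, each light $v$ has a set $J_v$ with
$$|J_v|\le m\qquad\text{and}\qquad F_v(y^{J_v})\ge2^{-m}.\tag{5}$$

By (3) and (4), the polynomial $F_v(\zeta,\dots,\zeta)/W_v(\emptyset)$ equals one at zero and has modulus at most $1/\delta$ on the unit disk. Apply Fact 5 with $\rho=1/6$ and $\eta=1/(2R)$, noting that $2e\rho<1$. The excluded disks have total diameter at most $2/(3R)$, so some real $\zeta\in[-1/6,-1/6+1/R]$ avoids them. At this point $F_v$ is a probability and hence nonnegative. It follows that
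$$F_v(\zeta,\dots,\zeta)\ge\delta^{3+\ln(3eR)}\ge2^{1-m}.$$
Since $F_v$ is multilinear, the left side equals $\mathbb E\,F_v(y^J)$, where $J$ contains each label independently with probability $(6\zeta+1)/7\le1/R$. We have $\Pr[|J|>m]\le1/(m+1)!\le2^{-m}$ and $F_v\le1$. This proves (5).

The test chooses a uniform constraint, with variables $v_1,\dots,v_r$. It chooses $J_1,\dots,J_r$ independently and uniformly among the subsets of $\Sigma$ of size at most $m$. If some assignment satisfying the constraint gives every $v_i$ a value in $J_i$, it *resets* all the $J_i$ to the empty set. The clause consists of independent $y^{J_i}$-quadruples at the $v_i$.

A satisfying assignment $\sigma$ always has $\sigma(v_i)\notin J_i$ for some $i$ after this step. By (2), it leaves no clause free.

Suppose that the formula is unsatisfiable and the listing has size at most $q/(28r)$. At least half of the constraints then have only light variables. Consider those among them for which the choice $J_i=J_{v_i}$ would cause a reset. Giving each light $v$ a uniform value from $J_v$, when this set is nonempty, satisfies each such constraint with probability at least $m^{-r}$. They therefore form at most an $m^rq^{-2r}\le1/4$ fraction of all constraints.

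At least a quarter of the constraints remain. For each of them, the test chooses $J_i=J_{v_i}$ for all $i$ with probability at least $(R+1)^{-mr}$, and no reset occurs. By (5), the clause is then free with probability at least $2^{-mr}$. The total probability is at least $\frac14(2R+2)^{-mr}=2^{-O(q\log^2q)}$. □

### 4.6. Proof of Hardness

**Theorem 4.** *There is a constant $\varepsilon_1>0$ such that approximating the customized coverage probing problem within $\varepsilon_1\log|V|$ is NP-hard. This holds for acyclic CFGs with $I=D=V$ and unit costs, both with a single exit and with $T=V$.*

**Proof.** Say that a reduction has *order* $x$ if it is an $(\Omega(x),O(x),O(x))$-reduction. Write $\ell_2=\log\log n$ and $\ell_3=\log\log\log n$.

Lemmas 6 and 7 give a reduction of order $\sqrt{\ell_3}$. Composing four copies by Lemma 5 gives order $\ell_3^2$.

Lemmas 6 and 8 give an $(\Omega(q),O(q),O(q\log^2q))$-reduction. Used as the outer reduction in Lemma 5, it turns order $x$ into order $qx$, provided that $\log^2q=O(x)$ and $qx=O(\log n)$.

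Apply this step once with $q=\Theta(\ell_2^2)$, for which $\log^2q=O(\ell_3^2)$. The result has order $x_0=\ell_2^2\ell_3^2$. Next fix an integer $j>1/\vartheta$, and apply the step $j$ times with $q=\Theta((\log n/x_0)^{1/j})$. Here $q\le(\log n)^\vartheta$ and $\log^2q=O(\ell_2^2)=O(x_0)$. After a constant number of compositions in all, we have a polynomial-time reduction of order $\log n$.

Its word systems satisfy $2^kB=n^{O(1)}$, so Lemma 4 builds a CFG in polynomial time. A satisfiable formula gives $\mathrm{OPT}\le(\tau+2w)N\le3\tau N$. An unsatisfiable formula gives $\mathrm{OPT}>\varepsilon_0g\tau N$ with $g=\Omega(\log n)$. Since $|V|=n^{O(1)}$, the ratio of these bounds is $\Omega(\log|V|)$. □

## 5. Conclusion

When every instrumentable node is desired, the set covering relaxation has worst-case integrality gap $\Theta(\log|V|)$. Unless P = NP, no polynomial-time algorithm improves on this ratio by more than a constant factor. This case includes both the basic block and the call site settings of Michini et al. (2024). When probes may also be placed on undesired nodes, the gap becomes polynomial and is governed by directed multicut.

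Our hard instances have unbounded degree and are built from expanders, so they say little about the CFGs of typical programs. We leave open whether bounded treewidth implies a constant integrality gap when $I\subseteq D$. We also leave open whether the logarithmic lower bound holds for unit-cost probes on arcs.
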